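# The integrated density of states of the percolating cluster decreases with the connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Laplacian on the percolating cluster of the Erdős–Rényi graph with mean connectivity $2c$, in the limit of infinitely many nodes. We prove that its integrated density of states, normalised per node of the cluster, is strictly decreasing in $c\ge 1/2$ at every positive energy. For $c>1/2$ we also derive an exact flow equation for its Lorentzian smoothing. The underlying result is combinatorial. Two random graphs on $n$ nodes with link probabilities $a_1/n<a_2/n$, for fixed positive $a_1,a_2$ and both conditioned to be connected, can be coupled so that the denser contains the sparser up to an expected $O(\sqrt n\log n)$ links. In the limit this gives a unimodular monotone coupling of Poisson Galton–Watson trees conditioned on survival, which strengthens the rooted domination of Lyons, Peled and Schramm.

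---

Let $\mathcal G(N,p)$ be the random graph on $N$ nodes whose links are present independently with probability $p=2c/N$, and let $\Gamma$ be its Laplacian. A new link can only raise the eigenvalues of $\Gamma$, so the integrated density of states of the whole graph decreases with $c$. Aspelmeier and Zippelius [1] isolated the density of states of the percolating cluster (DSPC) by subtracting the contribution of a dual subcritical graph, and computed the integrated DSPC numerically at $c=1/2$ and $c=2$. Can two such curves ever cross? Two effects compete. As $c$ grows the cluster gains internal links, which raise its eigenvalues. It also absorbs finite trees, which are sparser than the cluster itself. Close to the threshold the second process is by far the more frequent.

Rigorous work on this spectrum has concentrated on fixed $c$, for instance on the asymptotics at low energy [2,3]. The closest comparison between different $c$ that we know is due to Lyons, Peled and Schramm [4]. They proved that the local limit of the denser cluster contains that of the sparser one *as a rooted subtree*. This orders the resolvents at negative energies, but rooted containment does not order integrated densities of states. For example, the 3-regular tree with every link subdivided contains a copy of $\mathbb Z$ through each node. Its nodes of degree two are pairwise nonadjacent and have density $3/5$, so its integrated density of states at energy 2 is at least $3/5$, against $1/2$ for $\mathbb Z$. The comparison theorems for heat kernels [5,6] likewise assume more, namely a unimodular coupling. A random graph conditioned to be connected is a random-cluster model with vanishing cluster weight, so the usual monotonicity inequalities [7] do not supply such a coupling either. (For recent work on correlations in this model see [8].)

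We show first that connected random graphs of different densities are nested, up to a vanishing fraction of their links. The proof writes the number of independent cycles as a sum over nodes of increasing functions whose conditional means are almost constant. Second, we turn this decomposition into a flow equation for the DSPC. Combined with the recursion used in [1], the equation shows that two curves never cross or touch at a positive energy.

**Model and duality**: As $N\to\infty$, the graph seen from a uniformly chosen node converges locally to the Galton–Watson tree with Poisson offspring of mean $2c$. Call its law $\mathrm{PGW}_c$. On any locally finite graph $\Gamma$ is essentially self-adjoint on the finitely supported functions [9]. Consequently the Green function at the root $o$,
$$G(\zeta)=\langle o|(\Gamma-\zeta)^{-1}|o\rangle,\qquad \Im\zeta>0,$$
is continuous under local convergence, and mean eigenvalue distributions converge weakly to the mean spectral measure at the root (see [10]). We write $\Delta(\Omega,c)$ for the mass this measure gives to $[0,\Omega]$ under $\mathrm{PGW}_c$.

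For $c>1/2$ let $c^*<1/2$ solve $c^*e^{-2c^*}=ce^{-2c}$. The parameter $a=2(c-c^*)$ increases from $0$ to $\infty$ with $c$, and
$$2c=\frac{a}{1-e^{-a}},\qquad 2c^*=\frac{a}{e^a-1},\qquad Q:=1-\frac{c^*}{c}=1-e^{-a}.\tag{1}$$
The tree is infinite with probability $Q$, and conditioned to be finite it has law $\mathrm{PGW}_{c^*}$. Hence the law $\nu_c$ of the tree conditioned to be infinite, and its integrated density of states, are
$$\nu_c=\frac{c\,\mathrm{PGW}_c-c^*\mathrm{PGW}_{c^*}}{c-c^*},\qquad \Delta^{\rm perc}(\Omega,c)=\frac{c\,\Delta(\Omega,c)-c^*\Delta(\Omega,c^*)}{c-c^*}.\tag{2}$$
This is the integrated DSPC of [1], normalised to total mass one. At $c=1/2$ we put $c^*=1/2$ and $a=0$, and define $\Delta^{\rm perc}$ from the local limit $\nu_{1/2}$ of the uniform labelled tree [11]. The upper bound in the next theorem shows that this agrees with the limit $c\downarrow1/2$.

**Theorem 1.** *For $\frac12\le c_1<c_2$ and every $\Omega>0$,*
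$$0<\Delta^{\rm perc}(\Omega,c_1)-\Delta^{\rm perc}(\Omega,c_2)\le (c_2+c_2^*)-(c_1+c_1^*).\tag{3}$$

We compare clusters with the same number $n$ of nodes, which come from graphs with different $N$. Since $n\approx QN$, the link probability is $p\approx a/n$. So let $\mathcal C(n,a)$ be $\mathcal G(n,a/n)$ conditioned to be connected. Its limit $\mathcal C(n,0)$ as $a\downarrow0$ is the uniform tree. We identify a graph on $\{1,\dots,n\}$ with its set of links.

**Theorem 2.** *Fix $0\le a_1<a_2$. There are couplings of $H_1\sim\mathcal C(n,a_1)$ and $H_2\sim\mathcal C(n,a_2)$ such that, as $n\to\infty$,*
$$\mathbb E|H_1\setminus H_2|=\begin{cases}O(\sqrt n\log n),&a_1>0,\\ o(n),&a_1=0.\end{cases}$$

**Connected graphs**: Let $H\sim\mathcal C(n,a)$ have $m$ links, and put $p=a/n$, $q=1-p$, $\theta=p/q$. The probability of $H$ is proportional to $\theta^m$, so for any function $f$
$$\frac{d}{da}\mathbb Ef=\frac{\operatorname{Cov}(f,m)}{aq}.\tag{4}$$
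Call a function $f$ of connected graphs *admissible* if $0\le f(H+e)-f(H)\le1$ for all $H$ and $e$. Constants implied by $O(\cdot)$ are uniform over admissible $f$ and over $a$ in a compact subset of $(0,\infty)$.

We need two estimates. The first says that deleting a node cuts off very little. Let $K_u$ be a largest component of $H-u$, with ties broken by labels. Put $k_u=|K_u|$ and $s=\max_u(n-1-k_u)$.

**Lemma 1.** *The probability $P_n$ that $\mathcal G(n,p)$ is connected satisfies, for all $n$ and $p$,*
$$\tfrac1n(1-q^n)^{n-1}\le P_n\le(1-q^n)^{n-1}.\tag{5}$$
*Under $\mathcal C(n,a)$ we have $\mathbb Es^2=O(\log^2n)$.*

*Proof.* For (5) we use the exploration of van der Hofstad and Spencer [12]. Start from node 1. At each step, take a discovered node that has not yet been used and reveal its links to the undiscovered nodes. The discovery times can be realised as independent geometric variables $T_2,\dots,T_n$ with parameter $p$. The graph is connected exactly when $\#\{v:T_v\le t\}\ge t$ for $1\le t<n$.

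This event forces all $T_v\le n$, which gives the upper bound. Conditioned on all $T_v\le n$, the $T_v$ are independent and stochastically smaller than uniform variables on $\{1,\dots,n\}$. For uniform variables the event has probability $n^{n-2}/n^{n-1}$, by the count of parking functions. This gives the lower bound.

Now write $q=e^{-\lambda}$ and $1-e^{-x}=xe^{-x/2+\sigma(x)}$, where $\sigma(x)=\log\frac{\sinh(x/2)}{x/2}$ is strictly increasing. Fix $u$ and $1\le k\le \ell$ with $k+\ell=n-1$. The probability that the nodes of $H-u$ split into sets of sizes $k$ and $\ell$ with no link between them is at most
$$\binom{n-1}{k}q^{k\ell}\frac{P_{k+1}P_{\ell+1}}{P_n}\le n\binom{n-1}{k}\frac{(k+1)^k(\ell+1)^\ell}{n^{n-1}}\,e^{-k[\sigma(\lambda n)-\sigma(\lambda(k+1))]}.$$
Here we used (5) and $k\ell+\binom{k+1}2+\binom{\ell+1}2=\binom n2$. The binomial theorem gives $\binom{n-1}k(k+1)^k(\ell+1)^\ell\le(n+1)^{n-1}\le3n^{n-1}$. Since $k+1\le 3n/4$, the probability is at most $3ne^{-\kappa k}$, where $\kappa=\sigma(\lambda n)-\sigma(3\lambda n/4)$ is bounded away from zero.

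Suppose $n-1-k_u\ge t$, where $1\le t\le(n-1)/3$. Then such a split exists with $k\ge t$. If $k_u\ge t$, take $K_u$ as one side. Otherwise collect components until their total size lies in $[t,2t)$. Hence $\mathbb P(s\ge t)\le3n^3e^{-\kappa t}$. Take $t=\lceil5\kappa^{-1}\log n\rceil$ and use $s\le n$. ∎

The second estimate is a variance bound, for which we quote two results.

(i) For a matroid on $M$ elements and $0<t\le1$, the polynomial $\sum_A t^{-\operatorname{rk}A}y^{M-|A|}\prod_{e\in A}x_e$ is Lorentzian. Lorentzian polynomials are strongly log-concave. They remain Lorentzian under limits, under positive rescalings, and under polarisation, which replaces $y^k$ by the average of the squarefree monomials of degree $k$ in $y_1,\dots,y_M$ (Brändén and Huh [13]).

(ii) Let a probability measure on sets of size $M$ have a strongly log-concave generating polynomial. Consider the reversible chain that removes a uniform element and then adds one with probability proportional to the weight of the resulting set. Its spectral gap is at least $1/M$ (Anari, Liu, Oveis Gharan and Vinzant [14], who also apply this to random-cluster models).

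**Lemma 2.** *For $0<a<n$ and admissible $f$, we have $\operatorname{Var}f\le(1+a/2)n$ and $\operatorname{Var}m\le an/2$.*

*Proof.* Apply (i) to the graphic matroid of the complete graph, with $M=\binom n2$. Multiply by $t^{n-1}$, let $t\to0$, rescale each $x_e$ by $\theta$, and polarise. After normalisation the result generates the law of $(H,Y)$, where $Y$ is a uniform subset of $\{y_1,\dots,y_M\}$ of size $M-m$. If one step of the stationary chain takes $H$ to $H'$, then (ii) gives
$$\operatorname{Var}f\le\tfrac M2\,\mathbb E\,(f(H')-f(H))^2.$$

A step that changes $H$ adds, deletes or exchanges one link. In each case $|f(H')-f(H)|\le1$; for an exchange, compare both graphs with $H\cup H'$. Deletions and exchanges together have probability at most $\mathbb Em/M$. By reversibility, additions are as likely as deletions. Thus $\operatorname{Var}f\le\mathbb Em$. There are fewer than $n$ bridges, and each pair of nodes forms a link other than a bridge with probability at most $p$. So $\mathbb Em\le n+pM\le(1+a/2)n$.

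After an element of $Y$ is removed, the total weights for adding a $y$ and for adding a link are $(m+1)\theta^m/\binom Mm$ and $(M-m)\theta^{m+1}/\binom M{m+1}$, provided $m<M$. Their ratio is $1:\theta$. Additions therefore have probability at most $p$, and $\operatorname{Var}m\le pM\le an/2$. ∎

**Counting cycles**: For a component $K$ of $H-u$, let $J_{u,K}\ge1$ be the number of links from $u$ to $K$. For $1\le k<n$ define
$$\gamma_k(1)=0,\qquad \gamma_k(j)=\frac j2-\frac kn\quad(j\ge2).$$
This is an increasing function of $j$. Every connected graph satisfies
$$m-n+1=\sum_u\sum_K\gamma_{|K|}(J_{u,K}).\tag{6}$$
Indeed, summing $J_{u,K}/2-|K|/n$ over all pairs $(u,K)$ gives $m-(n-1)$. The pairs with $J_{u,K}=1$ correspond to the ends of bridges. The two ends of a bridge contribute $\frac12-\frac kn$ and $\frac12-\frac{n-k}n$ for some $k$, and these cancel.

The use of (6) is that the conditioning on connectivity factorises at a single node. Given $H-u$, the sets of links from $u$ to the different components are independent. For $|K|=k$, the number $J_{u,K}$ has the law of a variable $B_k$ that is binomial$(k,p)$ conditioned to be positive. Given this number, the endpoints form a uniform subset of $K$.

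For $1\le j\le k$ put
$$\psi_{n,k}(j)=\frac{\operatorname{Cov}\big(\mathbf 1_{B_k>j},\,\gamma_k(B_k)\big)}{\mathbb P(B_k=j)}.$$
This is nonnegative, because both arguments of the covariance increase with $B_k$. Let $\nabla_{u,K}f$ be the average of $f(H+uv)-f(H)$ over the nodes $v\in K$ not adjacent to $u$, or zero if there are none. Write $J_u=J_{u,K_u}$.

**Lemma 3.** *For admissible $f$,*
$$\operatorname{Cov}(f,m)=\sum_u\mathbb E\big[\psi_{n,k_u}(J_u)\,\nabla_{u,K_u}f\big]+O(\sqrt n\log n).\tag{7}$$

*Proof.* Put $\bar\gamma_k=\mathbb E\gamma_k(B_k)$ and $W=\sum_u\sum_K\bar\gamma_{|K|}$. Conditioning the $u$-th term of (6) on $H-u$ gives the exact identity
$$\operatorname{Cov}(f,m)=\sum_u\mathbb E\sum_K\operatorname{Cov}\big(f,\gamma_{|K|}(J_{u,K})\,\big|\,H-u\big)+\operatorname{Cov}(f,W).\tag{8}$$

We first show that $W$ is almost constant. Let $\omega_k=\mathbb P(B_k=1)$. Since $\mathbb E[B_k\mathbf 1_{B_k\ge2}]=kp-p\omega_k$,
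$$\bar\gamma_k=\frac{kp}2-\frac kn+\omega_k\Big(\frac kn-\frac p2\Big),\qquad \frac1{\omega_k}=\frac1k\sum_{i=0}^{k-1}q^{-i}.\tag{9}$$
The second formula gives $q\omega_k\le\omega_{k+1}\le\omega_k$. Hence $|\bar\gamma_{k+1}-\bar\gamma_k|=O(1/n)$ uniformly in $k$. Also $\bar\gamma_1=0$. For each $u$, the largest component therefore contributes $\bar\gamma_{n-1}+O(s/n)$ to $W$, and the others contribute $O(s/n)$ in total. So $W=n\bar\gamma_{n-1}+O(s)$. Lemmas 1 and 2 and the Cauchy–Schwarz inequality give $\operatorname{Cov}(f,W)=O(\sqrt n\log n)$.

Next fix $H-u$ and a component $K$ of size $k$. Let $F(j)$ be the conditional mean of $f$ given $J_{u,K}=j$. Adding a uniform new element to a uniform $j$-subset produces a uniform $(j+1)$-subset. Thus, for $j<k$,
$$F(j+1)-F(j)=\mathbb E[\nabla_{u,K}f\mid H-u,\ J_{u,K}=j]\in[0,1].$$
Expanding $F(B_k)=F(1)+\sum_{j<k}\mathbf 1_{B_k>j}\,(F(j+1)-F(j))$, we find that the conditional covariance in (8) equals
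$$\mathbb E[\psi_{n,k}(J_{u,K})\,\nabla_{u,K}f\mid H-u].$$
This is nonnegative. Since $0\le\gamma_k(j)\le j-1$, it is at most
$$\operatorname{Cov}(B_k,\gamma_k(B_k))\le\mathbb E[B_k(B_k-1)]=\frac{k(k-1)p^2}{1-q^k}\le(1+a)kp.$$
The components $K\ne K_u$ therefore contribute at most $a(1+a)\mathbb Es=O(\log n)$ to (8). ∎

*Proof of Theorem 2.* The cost $|H\setminus H'|$ vanishes on the diagonal and satisfies the triangle inequality. By Kantorovich duality, the least possible value of $\mathbb E|H_1\setminus H_2|$ is the maximum of $\mathbb Ef(H_1)-\mathbb Ef(H_2)$ over functions satisfying $f(H)-f(H')\le|H\setminus H'|$. All such functions are admissible.

The sum in (7) is nonnegative, so (4) gives $\frac d{da}\mathbb Ef\ge-O(\sqrt n\log n)$. Integrating over $[a_1,a_2]$ settles the case $a_1>0$.

If $a_1=0$, split the interval at a small $\delta>0$. On $(0,\delta]$, Eq. (4) and Lemma 2 give $|\frac d{da}\mathbb Ef|\le Cn/\sqrt a$ with an absolute constant $C$. The maximum is thus at most $2C\sqrt\delta\,n+o(n)$, and $\delta$ is arbitrary. ∎

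**Macroscopic limit**: The subtraction used in [1] for the resolvent applies to any additive quantity. It connects $\mathcal C(n,a)$ with (2).

**Lemma 4.** *Let $F$ be a real isomorphism invariant of finite graphs that is additive over components and changes by at most a constant when a link is added. Suppose $\mathbb EF(\mathcal G(N,2c/N))/N\to\varphi(c)$ for every $c>0$. Then for $a>0$, with $c,c^*$ given by (1),*
$$\frac{F(\mathcal C(n,a))}n\longrightarrow\varphi^{\rm perc}(c):=\frac{c\,\varphi(c)-c^*\varphi(c^*)}{c-c^*}$$
*in probability and in mean.*

*Proof.* Take $N=\lceil n/Q\rceil$ and $p=a/n$, so that $Np\to2c$ and $(N-n)p\to2c^*$. By the Lipschitz condition, changing $p$ by $o(1/n)$ changes the means of $F$ by $o(n)$. Exposing the links of $\mathcal G(N,p)$ one by one gives a martingale with bounded increments and total conditional variance $O(n)$. By Freedman's inequality [15], the event $\mathcal B=\{|F-N\varphi(c)|>\delta n\}$ has exponentially small probability for each $\delta>0$.

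The expected number of components of $\mathcal G(N,p)$ with $n$ nodes is
$$\Lambda=\binom Nn q^{n(N-n)}P_n=e^{o(n)},$$
by Stirling's formula, (5) and $q^n\to1-Q$. There are never more than $N/n$ such components. So for independent $H\sim\mathcal C(n,a)$ and $H'\sim\mathcal G(N-n,p)$,
$$\Lambda\,\mathbb P(H\sqcup H'\in\mathcal B)\le\tfrac Nn\,\mathbb P(\mathcal G(N,p)\in\mathcal B).$$
Thus $F(H)+F(H')=N\varphi(c)+o(n)$ in probability. The same concentration bound gives $F(H')=(N-n)\varphi(c^*)+o(n)$, and we subtract. Convergence in mean follows because $|F(H)|=O(n+m)$ and $\mathbb Em^2=O(n^2)$ by Lemma 2 and its proof. ∎

Taking $F=m$ shows that the cluster has $c+c^*$ links per node. This also holds for $a=0$.

Next define the $r$-ball of a node $x$ as $x$ together with the links that have an end at distance less than $r$ from it. Let $F$ count the nodes whose $r$-ball is a given rooted tree $\tau$. Suppose that adding $uv$ changes whether $x$ is counted. Then, in the graph where $x$ is counted, it is joined to $u$ or $v$ by a path of length less than $r$ whose nodes have degree at most $|\tau|$. The number of such $x$ is bounded, so Lemma 4 applies. By (2), $\mathcal C(n,a)$ converges locally in probability to $\nu_c$ for $a>0$.

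**Corollary.** *(a) If $F$ in Lemma 4 never decreases when a link is added, then $\varphi^{\rm perc}$ is nondecreasing on $c>\frac12$.*

*(b) For $\frac12\le c_1<c_2$ there is a unimodular random rooted tree with links marked open or closed, such that the tree has law $\nu_{c_2}$ and the open cluster of the root has law $\nu_{c_1}$.*

*Proof.* For (a), take the coupling of Theorem 2 and note that $F(H_1)\le F(H_2)+O(|H_1\setminus H_2|)$.

For (b), mark a link of $H_2$ open if it lies in $H_1$, choose a uniform root, and pass to a subsequential local limit. Such a limit is unimodular [5]. The ball counts of $H_1\cap H_2$ and $H_1$ differ by $o(n)$ in mean, so the open cluster has law $\nu_{c_1}$. ∎

**Flow of the density of states**: Let $\mathcal N_\Omega(H)$ be the number of eigenvalues of $\Gamma$ not exceeding $\Omega$. Adding $uv$ adds the rank one matrix $bb^{\mathsf T}$ to $\Gamma$, where $b=|u\rangle-|v\rangle$. By interlacing, both $-\mathcal N_\Omega$ and $m+\mathcal N_\Omega$ are admissible. By Theorem 2, each of them satisfies $\mathbb Ef(H_1)\le\mathbb Ef(H_2)+o(n)$. Dividing by $n$ gives (3), with $\le$ in place of $<$, at common continuity points of the two curves. Right continuity extends this to all $\Omega$.

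For strictness we compute the rate of decrease. For $\zeta=\Omega+i\epsilon$ with $\epsilon>0$ put
$$\phi_\zeta(x)=\frac12+\frac1\pi\arctan\frac{\Omega-x}\epsilon,\qquad \Delta^{\rm perc}_\zeta(c)=\int\phi_\zeta(x)\,d\Delta^{\rm perc}(x,c).$$
Define the weights
$$\psi_a(j)=\frac a2-\frac a{e^a-1}\sum_{i\ge1}\frac{a^i\,j!}{(j+i)!},\qquad j\ge1.\tag{10}$$
They increase with $j$, and $\psi_a(1)=\frac a2\coth\frac a2-1=c+c^*-1>0$.

**Theorem 3.** *Let $G,G'$ be the root Green functions at $\zeta$ of two independent trees of law $\nu_c$, and let $J$ be the number of infinite branches at the root of the first. For $\frac12<c_1<c_2$ and $\Im\zeta>0$,*
$$\Delta^{\rm perc}_\zeta(c_1)-\Delta^{\rm perc}_\zeta(c_2)=\frac1\pi\int_{a_1}^{a_2}\frac{da}a\;\mathbb E\big[\psi_a(J)\arg(1+G+G')\big],\tag{11}$$
*where $a$ and $c$ are related by (1) and the argument lies in $(0,\pi)$.*

*Proof.* The function $f=-\operatorname{Tr}\phi_\zeta(\Gamma)$ is a Lorentzian average of the functions $-\mathcal N_{\Omega'}$, so it is admissible. We have $-\pi\phi_\zeta(x)=\arg(x-\zeta)$. With $R=(\Gamma-\zeta)^{-1}$, the determinant formula for rank one perturbations gives
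$$\pi\,[f(H+uv)-f(H)]=\arg(1+R_{uu}+R_{vv}-2R_{uv}),$$
since both sides lie in $[0,\pi]$ and agree modulo $2\pi$.

Divide (7) by $n$ and regard $u$ as a uniform node. The average $\nabla_{u,K_u}$ omits at most $1+s+\deg u$ nodes. At a cost $o(1)$ we may therefore take $v$ uniform and independent of $u$. Then $\mathbb E|R_{uv}|^2\le1/(n\epsilon^2)$. By local convergence in probability, the neighbourhoods of $u$ and $v$ converge to independent trees of law $\nu_c$.

We claim that $J_u\to J$ jointly with these neighbourhoods. Let $J_u^{(r)}$ count the neighbours of $u$ that lie in components of $H-u$ with at least $r$ nodes. It is a local quantity, and its limit on the tree decreases to $J$ as $r\to\infty$. Moreover $J_u\le J_u^{(r)}$ whenever $k_u\ge r$. Since $k_u/n\to1$ in probability, $J_u$ converges in law to a Poisson variable of mean $a$ conditioned to be positive. This is also the law of $J$, because $2cQ=a$. The two ordered integer variables thus have the same limiting law. Hence $\mathbb P(J_u\ne J_u^{(r)})\to0$ as $n\to\infty$ and then $r\to\infty$, which proves the claim.

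It remains to compute the weights. Eq. (9) and the binomial identity $\mathbb E[(B_k-kp)\mathbf 1_{B_k>j}]=p(k-j)\mathbb P(B_k=j)$ give
$$\psi_{n,k}(j)=\frac{p(k-j)}2-\omega_k\Big(\frac kn-\frac p2\Big)\sum_{i\ge1}\theta^i\,\frac{\binom k{j+i}}{\binom kj}.$$
The $i$-th summand is at most $(n\theta)^i/i!$. So $\psi_{n,k}(j)$ is uniformly bounded and tends to $\psi_a(j)$ when $k/n\to1$.

The argument is continuous at $1+G+G'$, which lies in the open upper half plane. We conclude that
$$\tfrac1n\operatorname{Cov}(f,m)\to\tfrac1\pi\,\mathbb E[\psi_a(J)\arg(1+G+G')],$$
boundedly for $a\in[a_1,a_2]$. Since $\mathbb Ef/n\to-\Delta_\zeta^{\rm perc}(c)$, integrating (4) gives (11). ∎

**Real energies**: We must exclude that the integrand in (11) vanishes as $\zeta$ approaches the real axis. Put $z=1/(1+G)$, and let $z_1,\dots,z_k$ be the same quantity for the branches at the root, each with its own Laplacian. The Schur complement formula gives $1/G=\sum_iz_i-\zeta$, that is,
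$$z=\Phi\Big(\sum_iz_i-\zeta\Big),\qquad\Phi(x)=\frac x{1+x}.\tag{12}$$
This is the recursion for the coefficients $z$ in [1].

**Lemma 5.** *For $c>\frac12$ and $\Omega>0$, we have $\liminf\mathbb E\arg(1+G+G')>0$ as $\zeta\to\Omega$ in the upper half plane.*

*Proof.* Suppose the expectation tends to zero along some sequence. We have
$$\arg(1+G+G')\ge\min\{\arg(G+\tfrac12),\ \arg(G'+\tfrac12)\}.$$
By independence, $\arg(G+\frac12)\to0$ in probability. Pass to a subsequence along which the law of $z$ converges on the Riemann sphere. The limiting law of $G+\frac12$ is carried by $[0,\infty]$. So the support $Z$ of the limiting law of $z$ is a nonempty compact subset of $[0,2]$.

Fix $k\ge1$. With a positive probability that does not depend on $\zeta$, the root has exactly $k$ branches, all infinite. These branches are then independent with law $\nu_c$. Passing to the limit in (12) shows that
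$$z_1,\dots,z_k\in Z\quad\Longrightarrow\quad\Phi(z_1+\dots+z_k-\Omega)\in Z.\tag{13}$$

The set $Z$ contains some $w\ne0$, because $0\in Z$ would imply $\Phi(-\Omega)\in Z$. Since $\Phi(kw-\Omega)\to1$ as $k\to\infty$, it follows that $1\in Z$.

Let $z_0=\min Z$. If $z_0\ge\Omega$, then $\Phi(z_0-\Omega)\le z_0-\Omega<z_0$, which contradicts (13). So $z_0<\Omega$, and there is an integer $k\ge0$ with $z_0+k-\Omega\in[-1,0)$. On this interval $\Phi$ is negative or infinite. Applying (13) to $z_0$ and $k$ copies of $1$ contradicts $Z\subset[0,2]$. ∎

*End of the proof of Theorem 1.* Only strictness remains. By the weak inequality we may increase $c_1$ slightly, so assume $c_1>1/2$. Take $\zeta=\Omega+\sqrt\epsilon+i\epsilon$ and let $\epsilon\downarrow0$. Then $\phi_\zeta(x)\to\mathbf 1_{x\le\Omega}$ for every $x$. The left side of (11) therefore tends to the difference in (3), even when $\Omega$ is a jump. Since $\psi_a(J)\ge\psi_a(1)>0$, Lemma 5 and Fatou's lemma show that this limit is positive. ∎

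**Discussion**: Eq. (11) explains how the two competing effects combine. Per node of the cluster, gaining links and absorbing trees together have the same effect as adding links alone. The links are added at the positive rates (10), which favour nodes with many infinite branches. The resulting order of the curves holds at every positive energy, whatever the nature of the eigenstates there.

Theorem 1 implies that the mean return probability of the continuous time walk generated by $-\Gamma$ on the cluster,
$$t\int_0^\infty e^{-t\Omega}\Delta^{\rm perc}(\Omega,c)\,d\Omega,$$
is strictly decreasing in $c$ at every time $t>0$. It also controls the approach to the threshold. Uniformly in $\Omega>0$,
$$0<\Delta^{\rm perc}(\Omega,\tfrac12)-\Delta^{\rm perc}(\Omega,c)\le c+c^*-1\sim\tfrac43\big(c-\tfrac12\big)^2\qquad(c\downarrow\tfrac12).$$
The critical curve of [1], including the heights of all its jumps, therefore has no correction of first order in $c-\frac12$.

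The Corollary is not restricted to spectra. The limits $\varphi$ exist for the matching number [16] and for the independence number [17]. Hence, per node of the percolating cluster, the first is nondecreasing and the second nonincreasing in $c>1/2$.

Theorem 2 is an asymptotic statement. We have not shown that $\mathcal C(n,a)$ is exactly stochastically increasing in $a$ for finite $n$. In the exact identity (8), the only term that can be negative for increasing $f$ is $\operatorname{Cov}(f,W)$.

---

[1] T. Aspelmeier and A. Zippelius, *The integrated density of states of the random graph Laplacian*, arXiv:1008.1087.

[2] O. Khorunzhiy, W. Kirsch and P. Müller, Ann. Appl. Probab. **16**, 295 (2006).

[3] M. Heydenreich, P. Müller and S. Terveer, *Return probability on Bienaymé–Galton–Watson trees and spectral asymptotics of sparse Erdős–Rényi random graphs*, arXiv:2603.00344.

[4] R. Lyons, R. Peled and O. Schramm, *Growth of the number of spanning trees of the Erdős–Rényi giant component*, Combin. Probab. Comput. **17**, 711 (2008), Theorem 1.2.

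[5] D. Aldous and R. Lyons, *Processes on unimodular random networks*, Electron. J. Probab. **12**, 1454 (2007).

[6] R. Lyons, *Monotonicity of average return probabilities for random walks in random environments*, arXiv:1705.07451.

[7] G. Grimmett, *The Random-Cluster Model* (Springer, 2006).

[8] P. Tang and Z. Zhang, *Pairwise negative correlation for uniform spanning subgraphs of the complete graph*, arXiv:2603.10738.

[9] R. K. Wojciechowski, *Stochastic completeness of graphs*, Ph.D. thesis, arXiv:0712.1570.

[10] C. Bordenave and M. Lelarge, *Resolvent of large random graphs*, Random Struct. Algorithms **37**, 332 (2010).

[11] G. R. Grimmett, *Random labelled trees and their branching networks*, J. Austral. Math. Soc. A **30**, 229 (1980).

[12] R. van der Hofstad and J. Spencer, *Counting connected graphs asymptotically*, European J. Combin. **27**, 1294 (2006).

[13] P. Brändén and J. Huh, *Lorentzian polynomials*, Ann. of Math. **192**, 821 (2020), Theorems 2.30 and 4.10 and Proposition 3.1.

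[14] N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, *Log-concave polynomials II*, Ann. of Math. **199**, 259 (2024), Theorem 1.1.

[15] D. A. Freedman, Ann. Probab. **3**, 100 (1975).

[16] R. M. Karp and M. Sipser, Proc. 22nd IEEE Symposium on Foundations of Computer Science, 364 (1981).

[17] M. Bayati, D. Gamarnik and P. Tetali, Ann. Probab. **41**, 4080 (2013).
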